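# Balanced Graph Cuts with Convex Balancing Functions – Optimal Initialization and the Limits of the RatioDCA-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced graph cuts have an exact relaxation for every convex balancing function, and the RatioDCA-prox needs only values and subgradients of this function. We ask how close to the optimal cut any method of this kind can get. On $n$-vertex graphs of bounded treewidth the answer is a staircase: for every integer $L\ge1$, a factor in $[2L-1,2L+1)$ takes $2^{\Theta(n^{1/L})}$ queries. With polynomially many queries the best factor is $(2+o(1))\log n/\log\log n$. On planar graphs, and on graphs excluding a fixed minor, the best factor with $N\ge n^4$ queries is $\Theta(1+\log n/\log\log N)$. All these bounds are attained by choosing the initialization from a list which depends only on the graph.

## 1 Introduction

Many clustering methods partition a weighted graph $G=(V,E)$ with $n$ vertices according to a criterion of the form

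$$\min_{A\subset V}\frac{\mathrm{cut}(A,\overline A)}{\hat S(A)}. \tag{1}$$

For the Cheeger cut this is equivalent to a nonlinear eigenproblem, for which descent methods were developed in [15, 4]. Hein and Setzer [16] showed that an exact relaxation exists much more generally. In particular, one may take $\hat S(A)=S(\mathbf 1_A)$ for any seminorm $S$ which vanishes on constant vectors.

Jost, Setzer and Hein [19] unified the descent methods in the RatioDCA-prox. They examined the influence of the proximal term and of the extension $S$ of $\hat S$, and they proved that an initial partition is never made worse. These results, like the later local optimality results of [25], do not bound the distance to the optimum of (1). Since the RatioDCA-prox sees $S$ only through values and subgradients, we ask: *what is the best guarantee that any such method can give for the whole class of convex balancing functions, and can it be reached by a good initialization alone?*

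For special balancing functions good guarantees are known, such as $O(\sqrt{\log n})$ for the ratio cut [2], and $2$ for sparsest cut with general demands on graphs of bounded treewidth [13]. For the whole class, two lines of work are relevant.

First, Räcke's tree decompositions [24] give a factor $O(\log n)$, see Remark 2. We know of no better previous bound, even for treewidth two. The underlying families of cuts are congestion approximators [26]. If such a family is required to be laminar, the order $\log n$ is necessary [17]; see also [27].

Second, Al-Najjar, Ben-Ameur and Leguay [1] proved under the exponential time hypothesis that robust congestion minimization has no polynomial-time $c\log n/\log\log n$ approximation, for some $c>0$. On graphs with bounded flow-cut gap their problem is a special case of ours up to a constant factor, see Remark 4. Their reduction is recursive and gains a constant per level, as does our lower bound, and the order $\log n/\log\log n$ for a conditional lower bound is due to them. We add algorithms which attain this order, unconditional lower bounds, and the exact thresholds for bounded treewidth.

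In Section 2 we show that, on every graph, adaptive methods are no better than a fixed list of initializations of comparable length. Such lists are constructed in Section 3, and matching lower bounds are proved in Section 4. Section 5 contains the resulting optimal factors and shows that the same thresholds govern the running time. For unrestricted graphs we do not obtain the exact order: with polynomially many queries a gap of $\log\log n$ remains.

## 2 Convex Balancing Functions and First-Order Methods

Throughout, $G$ is connected, $n\ge2$, the weights $w_{xy}$ are positive, and logarithms have base two. A *cut* is a nonempty proper subset of $V$. We write $\mathrm{cut}(A)=\mathrm{cut}(A,\overline A)$ and $s(A)=\langle s,\mathbf 1_A\rangle$. The total variation is $R(f)=\sum_{xy\in E}w_{xy}|f_x-f_y|$.

The *level sets* of $f$ are the cuts $C_t=\{x: f_x>t\}$ with $\min f\le t<\max f$. There are at most $n-1$ of them. Integrating over this range gives

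$$R(f)=\int \mathrm{cut}(C_t)\,dt,\qquad \langle s,f\rangle=\int s(C_t)\,dt\quad\text{for } s\perp\mathbf 1. \tag{2}$$

We consider the functions of the first condition of [19, Theorem 1].

**Definition 1.** A *convex balancing function* is a convex, even, one-homogeneous function $S:\mathbb R^V\to\mathbb R$, not identically zero, with $S(f+\alpha\mathbf 1)=S(f)$ for all $f$ and $\alpha$.

We put $\hat S(A)=S(\mathbf 1_A)$ and $F=R/S$ on nonconstant vectors, with $F=\infty$ where $S=0$. The minimum of $F(\mathbf 1_A)$ over all cuts is denoted by $\lambda^*$. By [16] it is also the minimum of $F$.

**Definition 2.** A *first-order method with $N\ge1$ queries* knows $G$ and may use randomness and unlimited computation. It adaptively chooses at most $N$ nonconstant vectors $f$, receives $S(f)$ and the whole subdifferential $\partial S(f)$ for each, and outputs a cut $C$. It has *factor $D$* on $G$ if, for every convex balancing function, $F(\mathbf 1_C)\le D\lambda^*$ holds with probability at least $1/2$.

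For convex $S$, a step of the RatioDCA-prox costs one query, and optimal thresholding costs at most $n-1$. The definition therefore covers every choice of proximal term, constraint set and subgradient, and every restart strategy. The simplest methods just try a list of cuts.

**Definition 3.** A family $\mathcal C$ of cuts is *$D$-universal* if $\min_{C\in\mathcal C}F(\mathbf 1_C)\le D\lambda^*$ for every convex balancing function.

If the RatioDCA-prox is started at the best member of a $D$-universal family, then its thresholded output is within a factor $D$ of the optimum [19, Proposition 1 and Theorem 3]. Up to a polynomial factor in the number of queries, no method does better.

**Theorem 1.** *If a first-order method with $N$ queries has factor $D$ on $G$, then $G$ has a $D$-universal family of at most $n^3N$ cuts.*

*Proof.* Call a vector $s\perp\mathbf 1$ *critical* if $|s(A)|>D\,\mathrm{cut}(A)$ for some cut $A$. Say that a cut $C$ *detects* $s$ if $|s(C)|\ge \mathrm{cut}(C)$.

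A family $\mathcal C$ which detects all critical vectors is $D$-universal. Otherwise there are $S$ and $\lambda$ with $D\lambda^*<\lambda<\min_{C\in\mathcal C}F(\mathbf 1_C)$. Take an optimal cut $A$ and $u\in\partial S(\mathbf 1_A)$. Then $u(A)=\hat S(A)$ and $|\langle u,f\rangle|\le S(f)$ for all $f$, so in particular $u\perp\mathbf 1$. Hence $\lambda u$ is critical, but no member of $\mathcal C$ detects it.

Now run the method on $S=R$, and collect its output and the level sets of all its queries. This gives a random family of at most $nN$ cuts. Fix a critical $s$ and let

$$S_s(f)=\max\{R(f),\,|\langle s,f\rangle|\}.$$

Suppose that no collected cut detects $s$. By (2), every query $f$ satisfies $|\langle s,f\rangle|<R(f)$, so $S_s=R$ near $f$. With the same random choices, the run on $S_s$ is therefore the same. Its output has ratio $1$, whereas $\lambda^*<1/D$ for $S_s$. Consequently, $s$ remains undetected with probability at most $1/2$.

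Since $s(\overline C)=-s(C)$, the cuts which detect $s$ are determined by the signs of the $2^n-2$ affine functions $s(C)-\mathrm{cut}(C)$. Any $p$ affine functions on $\mathbb R^{n-1}$ have at most $\sum_{i<n}2^i\binom pi\le(2p+1)^{n-1}$ sign vectors. Thus the critical vectors fall into fewer than $2^{n^2}$ classes. By a union bound, $n^2$ independent runs detect all classes with positive probability. ∎

**Remark 1.** The number $\max_A|s(A)|/\mathrm{cut}(A)$ is the least congestion of a flow with demand vector $s$. A family of cuts is a congestion approximator of quality $D$ if, for every $s$, restricting this maximum to the family loses at most a factor $D$. Such a family detects all critical vectors. Conversely, a $D$-universal family has this property, as one sees from $S=|\langle s,\cdot\rangle|$. Our results therefore also give the trade-off between size and quality of congestion approximators.

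## 3 Construction of Universal Families

We prove universality by writing each indicator vector as a cheap combination of members of the family. For a family $\mathcal C$ let

$$\|f\|_{\mathcal C}=\inf\Big\{\sum_{C\in\mathcal C}|\alpha_C|\,\mathrm{cut}(C)\;:\;f=\alpha\mathbf 1+\sum_{C\in\mathcal C}\alpha_C\mathbf 1_C\Big\}.$$

This function is subadditive and at least $R(f)$. The *sign sets* of $g\in\{-1,0,1\}^V$ are those of the two sets $\{g=1\}$ and $\{g=-1\}$ which are cuts.

**Lemma 1.** *If $\|\mathbf 1_A\|_{\mathcal C}\le D\,\mathrm{cut}(A)$ for all cuts $A$, then $\mathcal C$ is $D$-universal. Moreover, if $\mathcal C$ contains the sign sets of $g\in\{-1,0,1\}^V$, then $\|g\|_{\mathcal C}=R(g)$.*

*Proof.* Let $\mu=\max_{C\in\mathcal C}\hat S(C)/\mathrm{cut}(C)$. As $S$ is a seminorm with $S(\mathbf 1)=0$, we have $\hat S(A)\le\mu\|\mathbf 1_A\|_{\mathcal C}\le\mu D\,\mathrm{cut}(A)$. For an optimal $A$ this gives $1/\mu\le D\lambda^*$. The second claim follows from $g=\mathbf 1_{\{g=1\}}-\mathbf 1_{\{g=-1\}}$ and (2). ∎

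### 3.1 Graphs of bounded treewidth

We need a hierarchy of separators with few levels. Its construction uses the standard closure under lowest common ancestors, see e.g. [10].

**Lemma 2.** *Let $G$ have treewidth at most $\tau$, let $L\ge1$ be an integer and put $k=(2\lceil n^{1/L}\rceil+2)(\tau+1)$. There are sets $\emptyset=T_0\subseteq\dots\subseteq T_L=V$ with the following property. For every $j<L$ and every component $Q$ of $G-T_j$, the set $Z_Q$ of vertices of $T_{j+1}$ which lie in $Q$ or have a neighbor in $Q$ has at most $k$ elements.*

*Proof.* Take a rooted tree decomposition of width at most $\tau$ with at most $n$ nodes, and let $b=\lceil n^{1/L}\rceil$. We mark nodes in $L$ rounds and maintain the following invariant: for each component $K$ of unmarked nodes, at most one marked node has its parent in $K$.

In a round, each component $K$ is treated as follows. As long as possible, select a deepest node whose subtree in the remaining part of $K$ has at least $|K|/b$ nodes, and remove that subtree. At most $b$ nodes are selected, and they split $K$ into parts with fewer than $|K|/b$ nodes. Add to the selected nodes the marked node with parent in $K$, if there is one, and close this set under lowest common ancestors. The resulting set $Y_K$ has at most $2b+1$ nodes, and we mark all of them.

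Suppose that two marked nodes had their parents in the same new component. Both would belong to $Y_K$, and their lowest common ancestor would lie in that component, which is impossible. So the invariant is preserved. After $L$ rounds any component would have fewer than $n/b^L\le1$ nodes, so all nodes are marked.

Let $T_j$ be the union of the bags marked in the first $j$ rounds. The bags which meet a component $Q$ of $G-T_j$ form a subtree without marked nodes, so they lie in one component $K$. Each $v\in Z_Q$ occurs in a bag of $K$ and in a bag which is marked after round $j+1$. Since the bags containing $v$ form a subtree, $v$ occurs in a bag of $Y_K$ or in the bag of the parent of the top node of $K$. These are at most $2b+2$ bags. ∎

**Proposition 1.** *Under the assumptions of Lemma 2, $G$ has a $(2L-1)$-universal family of at most $2nL\,2^k$ cuts.*

*Proof.* Given $f=\mathbf 1_A$, define $f^j\in\{0,1\}^V$ as follows. On $T_j$ it equals $f$. On each component $Q$ of $G-T_j$ it is the labeling which minimizes the weight of the cut edges incident to $Q$, given the values of $f$ on the neighbors of $Q$ in $T_j$. Among the minimizers we take the pointwise smallest one, which exists by submodularity. Then

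$$f^0=0,\qquad f^L=f,\qquad R(f^j)\le R(f).$$

The difference $g^j=f^{j+1}-f^j$ vanishes on $T_j$. It is therefore the sum of the vectors $g^j\mathbf 1_Q$ over the components $Q$ of $G-T_j$. No edge joins two of these components, so

$$\sum_QR(g^j\mathbf 1_Q)=R(g^j)\le R(f^j)+R(f^{j+1}).$$

The vector $g^j\mathbf 1_Q$ depends only on the restriction of $f$ to $Z_Q$. Indeed, $Z_Q$ contains $Q\cap T_{j+1}$, the outer neighbors of $Q$, and the outer neighbors of every component of $G-T_{j+1}$ inside $Q$. As $A$ varies, there are thus at most $2^k$ such vectors for each of the at most $nL$ pairs $(j,Q)$.

Let $\mathcal C$ consist of all their sign sets. By Lemma 1 and $R(f^0)=0$,

$$\|f\|_{\mathcal C}\le\sum_{j=0}^{L-1}\big(R(f^j)+R(f^{j+1})\big)\le(2L-1)\,\mathrm{cut}(A),$$

and so $\mathcal C$ is $(2L-1)$-universal. ∎

For fixed $\tau$ the family can be computed in $2^k$ times polynomial time, using [3] and minimum cut computations.

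### 3.2 Graphs excluding a minor

Planar graphs need not have small separators, so we replace separators by random metric partitions. Positive edge lengths $\ell_e$ define a shortest path metric $\rho$ on $V$, with closed balls $B(x,r)$.

We call $G$ *$\beta$-decomposable*, where $\beta\ge1$, if the following holds for all lengths and all $\Delta>0$. There is a random partition of $V$ into clusters of $\rho$-diameter at most $\Delta$ which separates any two vertices $x,y$ with probability at most $\beta\rho(x,y)/\Delta$.

Graphs without a $K_h$ minor are $O(h^3)$-decomposable, with partitions that can be sampled in polynomial time [20]. They are in fact $O(\log h)$-decomposable [7, Theorem 2].

Let $d$ assign nonnegative weights to pairs of vertices. We call $(\mathcal C,d)$ *admissible* if

$$\|f\|_{\mathcal C}\le\sum_{\{u,v\}}d_{uv}|f_u-f_v|\qquad\text{for all } f\in\{0,1\}^V.$$

Its *stretch* is $\sum_{\{u,v\}} d_{uv}\rho(u,v)\big/\sum_{xy\in E}w_{xy}\rho(x,y)$. The reweighting argument of Räcke [24] allows us to treat one metric at a time.

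**Lemma 3.** *Suppose that for all edge lengths there is an admissible pair with at most $M$ cuts and stretch at most $D$. Then there is a $6D$-universal family of at most $M|E|\lceil4\log n\rceil$ cuts.*

*Proof.* Start with $y=0\in\mathbb R^E$ and perform $|E|\lceil4\log n\rceil$ rounds. In each round take a pair $(\mathcal C,d)$ for the lengths $\ell_e=2^{\lceil y_e\rceil}/w_e$. Send $d_{uv}$ units along a shortest path from $u$ to $v$, and let $\kappa_e$ be the resulting load of $e$. Writing $\partial A$ for the set of edges cut by $A$, we have

$$\|\mathbf 1_A\|_{\mathcal C}\le\sum_{e\in\partial A}\kappa_e,\qquad \sum_e\kappa_e\ell_e\le D\sum_ew_e\ell_e.$$

In particular $\kappa\ne0$. Put $\alpha=\min_e w_e/\kappa_e$ and increase each $y_e$ by $\alpha\kappa_e/w_e\le1$. Since $2^t\le1+t$ on $[0,1]$, the potential $\Psi=\sum_e2^{y_e}$ grows by at most $\alpha\sum_e\kappa_e\ell_e\le2\alpha D\Psi$.

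Let $a$ be the sum of all step sizes $\alpha$, and let $y^*$ be the largest final coordinate. Then $2^{y^*}\le|E|\exp(2Da)$. Every round raises some coordinate by one, so $y^*\ge2\log|E|$. It follows that $y^*\le4Da/\ln2\le6Da$. The union $\mathcal C^*$ of the families of all rounds therefore satisfies

$$a\|\mathbf 1_A\|_{\mathcal C^*}\le\sum_{e\in\partial A}w_ey_e\le6Da\,\mathrm{cut}(A),$$

and Lemma 1 applies. ∎

Next we let the diameter of the clusters vary with the location, as in the extension arguments of [5, 22].

**Lemma 4.** *Let $G$ be $\beta$-decomposable and let $r:V\to(0,\infty)$ be $1$-Lipschitz with respect to $\rho$. There is a random partition of $V$ such that*

1. *$\rho(x,y)\le r(x)/8$ whenever $x$ and $y$ lie in the same cluster,*
2. *any $x,y$ are separated with probability at most $35\beta\rho(x,y)/\max\{r(x),r(y)\}$.*

*Proof.* Choose $\theta$ uniformly in $[0,1)$ and put $i(x)=\lfloor\theta+\log r(x)\rfloor$, so that $r(x)/32<2^{i(x)-4}<r(x)/8$. Independently, sample for each $i$ a partition with $\Delta=2^{i-4}$. Put $x$ and $y$ together if $i(x)=i(y)$ and they lie in one cluster of the partition with this index. This gives the first property.

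For the second we may assume $r(x)\ge r(y)$ and $\rho(x,y)<r(x)/2$, so that $r(y)>r(x)/2$. The indices differ with probability at most

$$\log\frac{r(x)}{r(y)}\le\frac{\rho(x,y)}{r(y)\ln2}\le\frac{3\rho(x,y)}{r(x)}.$$

Given $\theta$, the partition with index $i(x)$ separates $x$ and $y$ with probability at most $32\beta\rho(x,y)/r(x)$. ∎

The following lemma is the main step. We partition the graph only at those scales where the number of points in a ball has grown by a factor $k$. All intermediate scales are handled at once, by listing the possible labelings of $k$ representatives. Measuring scales by cardinality follows [21], and the representatives form density nets as in [6].

**Lemma 5.** *Let $G$ be $\beta$-decomposable, let $k\ge2$ be an integer and put $L=\lceil\log n/\log k\rceil$. For all edge lengths there is a random admissible pair with at most $2nL\,2^k$ cuts and expected stretch $O(\beta L)$.*

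*Proof.* For $0\le j\le L$ let $n_j=\min\{k^j,n\}$. Let $r_j(x)$ be the least $r\ge0$ with $|B(x,r)|\ge n_j$, and write $B_j(x)=B(x,r_j(x))$. The functions $r_j$ are $1$-Lipschitz, and $0=r_0<r_1\le\dots\le r_L$.

*Representatives.* Go through the vertices in order of increasing $r_j$, and put $t$ into $T_j$ if $B_j(t)$ is disjoint from the balls of the vertices already chosen. For every $z$ there is then a $t_j(z)\in T_j$ whose ball meets $B_j(z)$ and has no larger radius. Thus $B_j(t_j(z))\subseteq B(z,3r_j(z))$. Note that $T_0=V$ and $|T_L|=1$.

Let $\mathcal P_0$ be the partition into singletons. For $j\ge1$ let $\mathcal P_j$ be the partition of Lemma 4 for $r_j$. In each cluster of $\mathcal P_j$ fix a point $z$, and let $\pi_j$ map the whole cluster to $t_j(z)$. For $x$ in this cluster we have $\rho(x,z)\le r_j(x)/8$ and $r_j(z)\le9r_j(x)/8$. Therefore

$$B_j(\pi_jx)\subseteq B\big(x,\tfrac72r_j(x)\big). \tag{3}$$

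The map $\pi_0$ is the identity, and $\pi_L$ is constant.

*Cells.* Let $j<L$. Call a cluster of $\mathcal P_j$ *wide* if it contains a point $z$ with $r_{j+1}(z)<8r_j(z)$. Every point $x$ of such a cluster satisfies

$$r_{j+1}(x)\le8r_j(z)+\rho(x,z)\le10\,r_j(x). \tag{4}$$

Split each cluster of $\mathcal P_{j+1}$ into its intersections with the wide clusters of $\mathcal P_j$ and one remainder. The nonempty parts are the *cells* of level $j$.

On a cell $Q$ the map $\pi_{j+1}$ is constant, and we claim that $\pi_j$ takes at most $k-1$ values. This is clear unless $Q$ is a remainder. In that case fix $x_0\in Q$ and put $r=r_{j+1}(x_0)$. Every $x\in Q$ satisfies $\rho(x_0,x)\le r/8$ and $r_j(x)\le r_{j+1}(x)/8\le9r/64$. By (3), all balls $B_j(\pi_jx)$ with $x\in Q$ lie in $B(x_0,\frac{79}{128}r)$. This ball has fewer than $n_{j+1}\le kn_j$ points. The balls of distinct representatives are disjoint and have at least $n_j$ points each, which proves the claim.

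*The pair.* For $f\in\{0,1\}^V$ put $g^j=f\circ\pi_j-f\circ\pi_{j+1}$. Up to an additive constant, $f$ is the sum of the vectors $g^j\mathbf 1_Q$ over all $j<L$ and all cells $Q$ of level $j$. Each of these vectors depends only on the values of $f$ at a fixed set of at most $k$ vertices. Let $\mathcal C$ consist of their sign sets for all $f$, so that $|\mathcal C|\le2nL\,2^k$. By Lemma 1,

$$\|f\|_{\mathcal C}\le\sum_j\sum_QR(g^j\mathbf 1_Q).$$

Consider the contribution of an edge $xy$ at level $j$.

- If $x,y$ lie in the same cell, it equals $w_{xy}|f(\pi_jx)-f(\pi_jy)|$. We add $w_{xy}$ to the weight $d$ of the pair $\{\pi_jx,\pi_jy\}$.
- Otherwise it equals $w_{xy}(|g^j(x)|+|g^j(y)|)$. We add $w_{xy}$ to the weights of $\{\pi_jx,\pi_{j+1}x\}$ and of $\{\pi_jy,\pi_{j+1}y\}$.

With these weights, $(\mathcal C,d)$ is admissible.

*Stretch.* Fix the edge $xy$. Let $\bar r_j=\max\{r_j(x),r_j(y)\}$, and let $\chi_j$ be the indicator of the event that $\mathcal P_j$ separates $x$ and $y$. By Lemma 4 we have $\mathbb E[\bar r_j\chi_j]\le35\beta\rho(x,y)$, and this also holds for $j=0$.

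In the first case, (3) shows that the added pair has length at most $\rho(x,y)+7\bar r_j\chi_j$. In the second case the two pairs have total length at most $14\bar r_{j+1}$. If $\chi_{j+1}=0$ in this case, then $\chi_j=1$ and one of $x,y$ lies in a wide cluster, so $\bar r_{j+1}\le10\bar r_j+\rho(x,y)$ by (4). In all cases the added length is at most

$$14\big(\rho(x,y)+10\,\bar r_j\chi_j+\bar r_{j+1}\chi_{j+1}\big).$$

Its expectation is $O(\beta)\rho(x,y)$. Multiplying by $w_{xy}$ and summing over edges and levels finishes the proof. ∎

**Proposition 2.** *For every integer $2\le k\le n$, a $\beta$-decomposable graph has an $O(\beta\log n/\log k)$-universal family of $O(2^kn|E|\log^2n)$ cuts.*

*Proof.* With probability at least $1/2$, the stretch in Lemma 5 is at most twice the bound on its expectation. Sample until this happens and apply Lemma 3. ∎

With the partitions of [20], the construction takes $2^k$ times polynomial time in expectation.

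**Remark 2.** For general graphs, Lemma 3 reproduces Räcke's bound. By [9, 11] there is a tree on $V$, with edge lengths $\rho(u,v)$, whose path metric $\rho_T$ satisfies $\sum w_{xy}\rho_T(x,y)\le O(\log n)\sum w_{xy}\rho(x,y)$. For each tree edge $uv$, let $C_{uv}$ be the side containing $u$ and put $d_{uv}=\mathrm{cut}(C_{uv})$. Since $f-\sum(f_u-f_v)\mathbf 1_{C_{uv}}$ is constant, this pair is admissible. Moreover, $\sum d_{uv}\rho(u,v)=\sum w_{xy}\rho_T(x,y)$. Hence every graph has an $O(\log n)$-universal family of polynomial size.

## 4 Lower Bounds via Hidden Cuts

We now show that the loss of two per level in Proposition 1 cannot be avoided. We use recursively composed series-parallel graphs of the kind studied in [12, 23].

Fix integers $m,q\ge2$ and $L\ge1$. Start with one directed *link* $(a,b)$ of level $0$. For every link $e=(u,v)$ of level $j<L$, create $m$ directed paths from $u$ to $v$, each with $q$ links of level $j+1$ and with new inner vertices. The $i$-th link of the $p$-th path is the *child* $e_{p,i}$ of $e$.

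The edges of the graph $H$ are the links of level $L$, taken undirected and with unit weights. This graph has treewidth two and at most $(mq)^L$ vertices. We reach any prescribed number $n\ge(mq)^L$ of vertices by attaching leaves to $a$. For a link of level $j$ we put $w(e)=m^{L-j}$.

A word $\omega\in\{1,\dots,q\}^m$ determines a set of *active* links. The root link is active, and if $e$ is active then so are its children $e_{p,\omega_p}$ for $1\le p\le m$. On each level the active links have total weight $m^L$. Define

$$s_\omega=m^L(\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}})+2\sum_{\substack{e=(u,v)\text{ active}\\ \text{of level}\,\ge1}}w(e)\,(\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}).$$

There is a cut $A_\omega$ which separates the ends of exactly the active links and contains their tails. To construct it, put $a$ and its leaves inside and $b$ outside, and then proceed level by level, switching sides on each new path only at an active link. We obtain

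$$\mathrm{cut}(A_\omega)=m^L,\qquad s_\omega(A_\omega)=(2L+1)\,m^L. \tag{5}$$

Now let $C$ be any cut. If $C$ separates the ends of a link $e$ of level less than $L$, then it separates a link on each of the $m$ paths of $e$. The positions of the first such links form a word $\sigma^{C,e}\in\{1,\dots,q\}^m$. Each cut has fewer than $n$ of these words. Given $0<\eta<1/2$, we say that $\omega$ *avoids* $C$ if it agrees with each word $\sigma^{C,e}$ in fewer than $\eta m$ positions.

**Lemma 6.** *If $\omega$ avoids $C$, then $(1-2\eta)\,|s_\omega(C)|\le\mathrm{cut}(C)$.*

*Proof.* Let $x_e=1$ if $C$ separates the ends of $e$, and $x_e=0$ otherwise. Let $X_j$ be the sum of $w(e)x_e$ over the active links of level $j$. Then

$$|s_\omega(C)|\le X_0+2\sum_{j=1}^LX_j. \tag{6}$$

Let $e$ be an active link of level less than $L$. On its $p$-th path, let $y_{e,p}\in\{0,1\}$ indicate whether the active child is separated, and let $z_{e,p}$ count the separated inactive children. The number $y_{e,p}+z_{e,p}$ has the parity of $x_e$. Hence $z_{e,p}\ge x_e+y_{e,p}$, unless $x_e=y_{e,p}=1$ and $z_{e,p}=0$. In this exceptional case $\sigma^{C,e}_p=\omega_p$, so it occurs for fewer than $\eta m$ paths. It follows that

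$$\sum_pz_{e,p}\ge(1-2\eta)\,m\,x_e+\sum_py_{e,p}. \tag{7}$$

By induction from level $L$, at least $w(e)$ edges descending from a separated link $e$ are cut. The inactive children of active links, together with the active links of level $L$, have pairwise disjoint sets of descendant edges. Using (7), we get

$$\mathrm{cut}(C)\ge X_L+\sum_{\substack{e\text{ active}\\ \text{of level}\,<L}}\frac{w(e)}m\sum_pz_{e,p}\ge X_L+\sum_{j=0}^{L-1}\big((1-2\eta)X_j+X_{j+1}\big).$$

The last expression is at least $1-2\eta$ times the right-hand side of (6). ∎

**Proposition 3.** *Let $0<\eta<1/2$ and $q=\lceil4^{1/\eta}\rceil$, and suppose that $m=\lfloor n^{1/L}/q\rfloor\ge2$. On the graph $H$ with $n$ vertices, the following holds for every $D<(1-2\eta)(2L+1)$. Each $D$-universal family has more than $2^m/n$ cuts, and each first-order method with $N$ queries and factor $D$ has $N>2^m/n^4$.*

*Proof.* A uniformly random $\omega$ agrees with a fixed word in at least $\eta m$ positions with probability at most $2^mq^{-\eta m}\le2^{-m}$. If $|\mathcal C|\le2^m/n$, then some $\omega$ therefore avoids all members of $\mathcal C$.

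Take $S=|\langle s_\omega,\cdot\rangle|$. Lemma 6 gives $F(\mathbf 1_C)\ge1-2\eta$ for all $C\in\mathcal C$, while (5) gives $\lambda^*\le1/(2L+1)$. So $\mathcal C$ is not $D$-universal. The second claim follows from Theorem 1. ∎

## 5 The Optimal Factor – Application to the RatioDCA-prox

### 5.1 Number of queries

The following statements concern the worst case over the weighted $n$-vertex graphs of a class, as $n\to\infty$. All upper bounds come from universal families. They are thus attained by the RatioDCA-prox with a suitable initialization.

**Theorem 2.** *Fix $\tau\ge2$ and consider the graphs of treewidth at most $\tau$.*

1. *Fix an integer $L\ge1$ and a real $D$ with $2L-1\le D<2L+1$. The least number of queries of a first-order method with factor $D$ is $2^{\Theta(n^{1/L})}$.*
2. *For every fixed $c>1$, the best factor of a first-order method with $n^c$ queries is*
$$(2+o(1))\,\frac{\log n}{\log\log n}.$$

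*Proof.* The upper bound in the first part is Proposition 1. For the lower bound, apply Proposition 3 with $\eta$ so small that $D<(1-2\eta)(2L+1)$.

For the second part, let $L$ be least with $n^{1/L}\le\log n/\log\log n$. Then Proposition 1 gives factor $2L-1$ with $n^{1+o(1)}$ cuts. Conversely, fix $\eta$ and let $L$ be largest with $n^{1/L}\ge\log n\cdot\log\log n$. Then $2^m/n^4$ exceeds every polynomial, so by Proposition 3 the factor is at least $(1-2\eta)(2L+1)$. In both cases $L=(1+o(1))\log n/\log\log n$, and $\eta$ is arbitrary. ∎

For example, every constant factor below $3$ needs $2^{\Omega(n)}$ queries. The factor $3$ needs only $2^{O(\sqrt n)}$, and the order of this exponent stays the same until the factor reaches $5$.

**Theorem 3.** *Consider the planar graphs, or the graphs without a $K_h$ minor for a fixed $h\ge4$. Uniformly for $n^4\le N\le2^n$, the best factor of a first-order method with $N$ queries is*

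$$\Theta\Big(\frac{\log n}{\log\log N}\Big).$$

*The constant in the upper bound is $O(\log h)$.*

*Proof.* These graphs have $O(n)$ edges. For $k=\lfloor\frac13\log N\rfloor$ and large $n$, the family of Proposition 2 therefore has at most $N$ cuts. This gives the upper bound.

The graph $H$ belongs to all these classes. Let $\eta=1/4$, $q=256$ and $L=\lfloor\log n/\log(q(2\log N+1))\rfloor$. If $L\ge1$, then $m\ge2\log N$ and $2^m/n^4\ge N$, so the factor is at least $L+1/2$ by Proposition 3. As every factor is at least one, this also holds for $L=0$. ∎

For $N\ge2^n$ one can of course evaluate all cuts.

**Remark 3.** In [19] it is shown that the Lovász extension dominates every convex extension, and it performs better in the experiments there. It does not improve the bounds above. Its value and its gradient for a given ordering of the vertices are determined by $n-1$ values of $\hat S$. A method which uses these is a first-order method with at most $n$ times as many queries. Our lower bounds concern the whole class of Definition 1, and we make no such claim for a particular criterion like the ratio cut.

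### 5.2 Running time

If $S$ can be evaluated in polynomial time, then the running time of our methods is polynomial in the input size and in the stated bound on the number of cuts. One might hope to do better by inspecting a description of $S$. The exponential time hypothesis (ETH) [18] rules this out, since it implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

We pass from queries to running time by list decoding, an idea of Dobzinski and Vondrák [8]. We use the following consequence of [14]. For every $\eta>0$ there are a constant $q$ and, for each $\nu$, a code $z\mapsto\omega(z)$ from $\{0,1\}^\nu$ to $\{1,\dots,q\}^m$ with $m=\Theta(\nu)$. Encoding takes polynomial time, and so does listing all $z$ whose codeword agrees with a given word in at least $\eta m$ positions.

**Theorem 4.** *Assume ETH, and fix an integer $L\ge1$, a real $D<2L+1$ and $\varepsilon>0$. There is a class of convex balancing functions on unweighted graphs of treewidth two, with descriptions of polynomial size from which the value and a subgradient at any rational point can be computed in polynomial time, such that no algorithm given the description achieves*

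1. *the factor $D$ in time $2^{o(n^{1/L})}$, or*
2. *the factor $(2-\varepsilon)\log n/\log\log n$ in polynomial time.*

*Proof.* Choose $0<\eta<1/2$ with $4\eta<\varepsilon$ and $D<(1-2\eta)(2L+1)$. Let $\varphi$ be a 3-CNF formula with $\nu$ variables, and take the code above. Build $H$ with parameters $m,q$, depth $J$ and $n=(mq)^J$ vertices. Define

$$S_\varphi(f)=\max\Big\{R(f),\ (1-2\eta)\max_{z\text{ satisfies }\varphi}|\langle s_{\omega(z)},f\rangle|\Big\},$$

where an empty maximum is zero. This is a convex balancing function, described by $\varphi$ and $J$.

To evaluate it at $f$, apply list decoding to the words $\sigma^{C,e}$ of all level sets $C$ of $f$. There are fewer than $n^2$ such words. If $z$ appears in none of the lists, then $\omega(z)$ avoids all level sets. By Lemma 6 and (2), the term of such a $z$ is at most $R(f)$. It therefore suffices to test the listed assignments. This yields the value in polynomial time, and a subgradient of a maximal term is a subgradient of $S_\varphi$.

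If $\varphi$ is unsatisfiable, then every cut has ratio $1$. Otherwise (5) gives $1/\lambda^*\ge(1-2\eta)(2J+1)$. An algorithm with a factor below $(1-2\eta)(2J+1)$ thus returns a cut of ratio less than $1$ exactly when $\varphi$ is satisfiable.

For the first claim take $J=L$, so that $n^{1/L}=\Theta(\nu)$. For the second take $J=\lfloor\nu/\log^2\nu\rfloor$, so that $n=2^{o(\nu)}$ and $J=(1+o(1))\log n/\log\log n$. In both cases satisfiability would be decided in time $2^{o(\nu)}$. ∎

**Remark 4.** A polytope $\mathcal D\neq\{0\}$ of multicommodity demands defines the convex balancing function $S(f)=\max_{d\in\mathcal D}\sum d_{uv}|f_u-f_v|$, which can be evaluated by linear programming. Up to the flow-cut gap, $1/\lambda^*$ is the worst-case congestion studied in [1]. On series-parallel graphs this gap is bounded [12]. For these graphs, Proposition 1 therefore improves the polynomial-time approximation of the congestion from $O(\log n)$ to $O(\log n/\log\log n)$.

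For general graphs and polynomially many queries, Theorem 2 and Remark 2 place the best factor between $(2-o(1))\log n/\log\log n$ and $O(\log n)$. By Theorem 1, the remaining gap is a question about universal families alone.
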